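# A short proof and a correction of the Li–Ng subdifferential rule for supremum functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng characterized, by an inclusion between epigraphs, the validity at a point of the subdifferential formula for a supremum of proper convex functions on a real locally convex space. Under their hypotheses, we derive this characterization and the sufficiency of their closure condition from one separation lemma and one estimate for affine functions on a segment. Their further assertion, that the closure condition is necessary in every Banach space, is false as stated: we give counterexamples in the plane and in every infinite-dimensional Banach space. We prove necessity in Banach spaces when the function being subdifferentiated is lower semicontinuous, and in finite dimensions under a condition on its domain.

## 1. Introduction

Let $\{f_i : i\in I\}$ be an arbitrary family of proper convex functions on a real Hausdorff locally convex space $X$. Put

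$$\psi:=\sup_{i\in I}f_i,\qquad \varphi:=\sup_{i\in I}\operatorname{cl}f_i,$$

and assume throughout that both functions are proper. The problem of expressing $\partial\psi$ through the data $f_i$ goes back at least to Valadier [13]. Hantoute, López, and Zălinescu [7] proved that, if $\operatorname{cl}\psi=\varphi$, then

$$\partial\psi(x)=\bigcap_{L,\ \epsilon>0}\operatorname{cl}\Big(\operatorname{co}\bigcup_{i\in I_\epsilon(x)}\partial_\epsilon f_i(x)+\mathrm N_{L\cap\operatorname{dom}\psi}(x)\Big).\tag{1.1}$$

Here $L$ runs over the finite-dimensional subspaces containing $x$, and $I_\epsilon(x):=\{i: f_i(x)\ge\psi(x)-\epsilon\}$.

Li and Ng [9, Theorem 3.1] considered, more generally, $F=\psi+\delta_D$ for a suitable convex set $D$. Their theorem makes three assertions:

1. At each point of $D$, the analogue of (1.1) for $F$ is equivalent to an inclusion between epigraphs.
2. A weakened closure condition implies the formula at all points of $D$.
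3. In a Banach space, the formula at all points of $D$ implies that closure condition.

Later, Correa, Hantoute, and López [3, Corollary 6] obtained (1.1) assuming $\operatorname{cl}\psi=\varphi$ only on $\operatorname{dom}\psi$. Pérez-Aros [11] reproved that result through a calculus for nonconvex suprema. Related formulas have been derived through conjugates [10] and through compactification of $I$ [4]; see also Ioffe's note [8] and the monograph [5]. The recent work [2] takes (1.1) as its starting point.

We give a short proof of the first two assertions in full generality. The idea is that both the epigraph inclusion and the subdifferential formula say the same thing: *every affine function supporting $F$ at $x$ lies below $\varphi$ on $D$*. One lemma, applied in $X\times\mathbb R$ and in $X$, gives both translations. The proof needs no sum rule, no formula for the conjugate or $\epsilon$-subdifferential of a supremum, no approximate directional derivatives, no reduction to lower semicontinuous (lsc) data, and no nets.

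**The third assertion is false as stated.** Its proof in [9] applies [14, Theorem 3.1.4(ii)], a result about lsc functions, to $F$, which is not assumed lsc. We give two counterexamples. We then prove the assertion for lsc $F$, the case that the argument of [9] covers, and for finite-dimensional $X$ with $D\subseteq\operatorname{cl}(\operatorname{dom}F)$.

Several ingredients are borrowed. Separation combined with a relative interior point is used in [7] and [9]. Discarding inactive functions by taking a short step from $x$ is a classical device, also used in [7]. Replacing the data by affine minorants is the linearization of Hantoute and López [6]. The simplification here comes from sorting the *minorants*, instead of the indices, by their values at $x$, and from treating epigraphs and normal cones with the same lemma. The account of [7] is partly from memory, and I have not compared the argument line by line with [3, 5, 7, 8]. No priority is claimed for the individual devices.

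Section 2 contains the lemma and its two applications. Section 3 contains the theorem and the counterexamples.

## 2. Notations and preliminary results

The dual $X^*$ carries the weak* topology. We write $\delta_Z$ and $\sigma_Z$ for the indicator and support functions of a set $Z$, with $\sigma_\emptyset\equiv-\infty$. For $Z\subseteq X$, put
$$Z^\ominus:=\{u\in X^*:\langle u,z\rangle\le0\text{ for all }z\in Z\},\qquad \mathrm N_Z(x):=(Z-x)^\ominus .$$
The function $\operatorname{cl}f$ has epigraph $\operatorname{cl}(\operatorname{epi}f)$, and $f^*$ is the conjugate of $f$. For $\epsilon\ge0$ and $x\in\operatorname{dom}f$,
$$\partial_\epsilon f(x):=\{u\in X^*: f(x)+\langle u,\cdot-x\rangle\le f+\epsilon\}.$$
This set is empty when $f(x)=+\infty$, and $\partial f:=\partial_0f$.

A *minorant* of $f$ always means a continuous affine function $a\le f$. We identify $(u,\alpha)\in X^*\times\mathbb R$ with $a=\langle u,\cdot\rangle-\alpha$ and call $u$ the slope of $a$. Thus $\operatorname{epi}f^*$ is the set of minorants of $f$. A *tangent* to $f$ at $x$ is a function $f(x)+\langle x^*,\cdot-x\rangle$ with $x^*\in\partial f(x)$.

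Besides the separation and bipolar theorems, we use three standard facts. The last is needed only for Theorem 3.1(iii).

* **(F1)** [14, §2.2] Let $f$ be convex. If $\operatorname{cl}f$ is proper, it is the supremum of the minorants of $f$. Otherwise it takes no finite value.
* **(F2)** [12, §6] A nonempty finite-dimensional convex set $K$ has a relative interior point $w$. For any such $w$, we have $(1-t)v+tw\in\operatorname{ri}K$ whenever $v\in\operatorname{cl}K$ and $0<t\le1$. If $K$ is a cone, it follows that $v+tw\in K$ for all $t>0$.
* **(F3)** (Brøndsted–Rockafellar [1]) Let $f$ be proper, convex and lsc on a Banach space, let $\epsilon,\rho>0$, and let $u\in\partial_\epsilon f(y_0)$. Then there are $x$ and $x^*\in\partial f(x)$ with $\|x^*-u\|\le\rho$ and $\|x-y_0\|\le\epsilon/\rho$.

### 2.1. Polar cones and support functions

**Lemma 2.1.** *Let $Y$ be a real Hausdorff locally convex space and $S\subseteq Y^*$. Let $C\subseteq Y$ be a nonempty finite-dimensional convex set on which $\sigma_S<+\infty$. For $u\in Y^*$, the following are equivalent:*

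*(a) $u\in\operatorname{cl}(\operatorname{co}S+C^\ominus)$;*

*(b) $u\le\sigma_S$ on $\operatorname{cl}C$;*

*(c) $u\le\sigma_S$ on $C$.*

*Proof.* The functionals satisfying (b) form a weak* closed convex set containing $\operatorname{co}S+C^\ominus$. Hence (a)⇒(b)⇒(c).

Assume (c). Then $S\ne\emptyset$, and $u\le\sigma_S<+\infty$ on the convex cone $K:=\mathbb R_+C$. If (a) fails, separation gives $v\in Y$ with
$$\langle u,v\rangle>\sigma_S(v)+\sigma_{C^\ominus}(v).$$
The last term is finite, hence zero because $C^\ominus$ is a cone. So $v\in\operatorname{cl}K$ by the bipolar theorem. Take $w\in\operatorname{ri}K$. For $t>0$ we have $v+tw\in K$ by (F2), and therefore
$$\langle u,v+tw\rangle\le\sigma_S(v+tw)\le\sigma_S(v)+t\,\sigma_S(w).$$
Since $\sigma_S(w)$ is finite, letting $t\downarrow0$ gives $\langle u,v\rangle\le\sigma_S(v)$, a contradiction. □

### 2.2. Supremum functions

Fix $\eta>0$ and an *associate pair* $(D,F)$ in the sense of [9]. This means that $D$ is a convex set, $F$ is a proper convex function, and
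$$F=\psi\ \text{ on }D,\qquad \operatorname{dom}F\subseteq D\subseteq\operatorname{dom}\varphi .$$
In particular, $\varphi\le\psi\le F$, and $\varphi$ is finite on $D$. Both $(\operatorname{dom}\psi,\psi)$ and $(\operatorname{dom}\varphi,\psi)$ are associate pairs.

Let $\mathcal F_D$ be the family of finite-dimensional subspaces meeting $D$. For $x\in D$, let $\mathcal F_{x,D}$ consist of those containing $x$. The sets $L\cap D$ cover $D$ as $L$ runs over either family. Put
$$A:=\bigcup_{i\in I}\operatorname{epi}f_i^*,\qquad S_\epsilon(x):=\bigcup_{i\in I_\epsilon(x)}\partial_{\eta\epsilon}f_i(x),\qquad \widetilde D:=\bigcup_{L\in\mathcal F_D}\operatorname{cl}(L\cap D).$$
So $A$ consists of all minorants of the individual $f_i$, and

$$\sup_{a\in A}a\le\varphi\ \text{ on }X,\quad\text{with equality on }D.\tag{2.1}$$

The inequality holds because a minorant of $f_i$ lies below $\operatorname{cl}f_i$. For the equality, let $y\in D$. Each $(\operatorname{cl}f_i)(y)$ is either $-\infty$, and can be ignored, or finite, and (F1) applies.

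**Proposition 2.2.** *For a continuous affine function $a$,*
$$a\in\bigcap_{L\in\mathcal F_D}\operatorname{cl}(\operatorname{co}A+\operatorname{epi}\sigma_{L\cap D})\iff a\le\varphi\text{ on }\widetilde D\iff a\le\varphi\text{ on }D .$$

*Proof.* For each $L\in\mathcal F_D$, apply Lemma 2.1 with $Y=X\times\mathbb R$, $S=A$, and $C=(L\cap D)\times\{-1\}$. The pairing of $a$ with $(y,-1)$ is $a(y)$, so $C^\ominus=\operatorname{epi}\sigma_{L\cap D}$. By (2.1), $\sigma_A(y,-1)\le\varphi(y)$, with equality for $y\in D$. Thus (a)⇒(b) shows that the first statement implies the second, and (c)⇒(a) shows that the third implies the first. Finally, $D\subseteq\widetilde D$. □

**Proposition 2.3.** *Let $x\in\operatorname{dom}F$, $x^*\in X^*$, and $\ell:=\psi(x)+\langle x^*,\cdot-x\rangle$. Then*
$$x^*\in\bigcap_{L\in\mathcal F_{x,D},\ \epsilon>0}\operatorname{cl}\big(\operatorname{co}S_\epsilon(x)+\mathrm N_{L\cap D}(x)\big)\iff \ell\le\varphi\text{ on }D .$$

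*Proof.* Write $s_\epsilon(y):=\sigma_{S_\epsilon(x)}(y-x)$. For $u\in S_\epsilon(x)$, the function $\psi(x)-(1+\eta)\epsilon+\langle u,\cdot-x\rangle$ belongs to $A$. Hence

$$\psi(x)+s_\epsilon(y)\le\varphi(y)+(1+\eta)\epsilon<+\infty\qquad\text{for }y\in D.\tag{2.2}$$

So Lemma 2.1 applies with $S=S_\epsilon(x)$ and $C=(L\cap D)-x$. It shows that $x^*$ lies in the intersection if and only if

$$\langle x^*,y-x\rangle\le s_\epsilon(y)\qquad\text{for all }y\in D,\ \epsilon>0.\tag{2.3}$$

By (2.2), condition (2.3) implies $\ell\le\varphi$ on $D$.

Conversely, suppose $\ell\le\varphi$ on $D$. Fix $y\in D$ and $\epsilon>0$, and put $\gamma:=\min\{\epsilon,\eta\epsilon\}$. Choose $t\in(0,1)$ so small that the point $z:=x+t(y-x)\in D$ satisfies
$$m:=(1-t)(\psi(x)-\gamma)+t\varphi(y)<\ell(z).$$
This is possible because the two sides tend to $\psi(x)-\gamma$ and $\psi(x)$ as $t\downarrow0$. Let $a\in A$ be a minorant of $f_i$ with slope $u$.

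* If $a(x)\le\psi(x)-\gamma$, then $a(z)=(1-t)a(x)+ta(y)\le m$.
* Otherwise $\psi(x)-\gamma<a(x)\le f_i(x)\le\psi(x)$. Then $i\in I_\epsilon(x)$ and $f_i(x)+\langle u,\cdot-x\rangle\le a+\gamma\le f_i+\eta\epsilon$. So $u\in S_\epsilon(x)$, and $a(z)\le\psi(x)+ts_\epsilon(y)$.

Taking the supremum over $a$ and using (2.1), we get
$$\ell(z)\le\varphi(z)\le\max\{m,\ \psi(x)+ts_\epsilon(y)\}.$$
Since $m<\ell(z)=\psi(x)+t\langle x^*,y-x\rangle$, this gives (2.3). □

## 3. Subdifferentials of supremum functions

The three conditions of [9, Theorem 3.1], with their original numbers, are:

$$(\partial F(x)\times\mathbb R)\cap\operatorname{epi}F^*\subseteq\bigcap_{L\in\mathcal F_D}\operatorname{cl}\Big(\operatorname{co}\bigcup_{i\in I}\operatorname{epi}f_i^*+\operatorname{epi}\sigma_{L\cap D}\Big),\tag{3.1}$$

$$\partial F(x)=\bigcap_{L\in\mathcal F_{x,D},\ \epsilon>0}\operatorname{cl}\Big(\operatorname{co}\bigcup_{i\in I_\epsilon(x)}\partial_{\eta\epsilon}f_i(x)+\mathrm N_{L\cap D}(x)\Big),\tag{3.2}$$

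$$\operatorname{cl}F=\sup_{i\in I}\operatorname{cl}f_i\quad\text{on }\bigcup_{L\in\mathcal F_D}\operatorname{cl}(L\cap D).\tag{3.3}$$

**Theorem 3.1.** *Let $(D,F)$ be an associate pair and let $\eta>0$.*

*(i) For each $x\in D$, conditions (3.1) and (3.2) are equivalent. They hold if and only if every tangent to $F$ at $x$ lies below $\varphi$ on $D$.*

*(ii) Condition (3.3) holds if and only if every minorant of $F$ lies below $\varphi$ on $D$, that is, if and only if $\operatorname{cl}F=\varphi$ on $D$. It implies (3.2) for every $x\in D$.*

*(iii) Suppose that $X$ is a Banach space and $F$ is lsc, or that $\dim X<\infty$ and $D\subseteq\operatorname{cl}(\operatorname{dom}F)$. If (3.2) holds for every $x\in D$, then (3.3) holds.*

*Proof.* (i) If $F(x)=+\infty$, then $f_i(x)=+\infty$ for all $i\in I_\epsilon(x)$. So $\partial F(x)$ and all the sets $S_\epsilon(x)$ are empty, and all three statements are true.

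Now let $x\in\operatorname{dom}F$. The left side of (3.1) consists of the functions $\ell-c$, where $\ell$ is a tangent to $F$ at $x$ and $c\ge0$. By Proposition 2.2, condition (3.1) says that these tangents lie below $\varphi$ on $D$. By Proposition 2.3, the inclusion "$\subseteq$" in (3.2) says the same. The inclusion "$\supseteq$" always holds, again by Proposition 2.3, since $\varphi\le F$ and $\operatorname{dom}F\subseteq D$.

(ii) Since $\varphi\le\operatorname{cl}F\le F$, the function $\operatorname{cl}F$ is proper. By (F1), condition (3.3) says that every minorant of $F$ lies below $\varphi$ on $\widetilde D$. Proposition 2.2 allows us to replace $\widetilde D$ by $D$. Tangents are minorants, so the last claim follows from (i).

(iii) By (i), all tangents to $F$ lie below $\varphi$ on $D$. Let $a$ be a minorant of $F$ with slope $u$, and let $y\in D$. By (ii), it suffices to show that $a(y)\le\varphi(y)$.

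In the Banach case, fix $\epsilon>0$ and choose $y_0$ with $(F-a)(y_0)\le\inf(F-a)+\epsilon$. Then $u\in\partial_\epsilon F(y_0)$. For $\rho>0$, take $x$ and $x^*$ from (F3). We obtain
$$\varphi(y)\ge F(x)+\langle x^*,y-x\rangle\ge a(y)+\langle x^*-u,y-x\rangle\ge a(y)-\rho\|y-y_0\|-\epsilon .$$
Let $\rho\downarrow0$ and then $\epsilon\downarrow0$.

In the finite-dimensional case, $F$ has a tangent at each point of $\operatorname{ri}(\operatorname{dom}F)$ [12, Theorem 23.4], so $a\le F\le\varphi$ on that set. Take $w\in\operatorname{ri}(\operatorname{dom}F)$. By (F2) and the convexity of $\varphi$,
$$a((1-t)y+tw)\le(1-t)\varphi(y)+t\varphi(w)\qquad\text{for }0<t\le1.$$
Let $t\downarrow0$. □

*Remark 3.1.* Suppose that $D$ has closed affine hull and an interior point relative to it. Then (3.2) can be written with $\mathrm N_D(x)$ and no intersection over $L$. Indeed, Lemma 2.1 uses finite dimension only to find $w\in K$ with $\operatorname{cl}K+tw\subseteq K$ for all $t>0$. For $C=D-x$, any relative interior point of $C$ has this property. So, for $x\in\operatorname{dom}F$, both versions of the right side of (3.2) are described by (2.3). For other $x\in D$, both are empty.

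The pair $(\operatorname{dom}\psi,\psi)$ gives the results on (1.1) recalled in the introduction, under our standing properness assumptions.

**Corollary 3.2.** *If $\operatorname{cl}\psi=\varphi$ on $\operatorname{dom}\psi$, then (1.1) holds for every $x\in\operatorname{dom}\psi$. The converse is true if $\dim X<\infty$, or if $X$ is a Banach space and $\psi$ is lsc.*

The next two examples show that completeness of $X$ alone is not enough in Theorem 3.1(iii). The first modifies [9, Example 3.2].

*Example 3.1.* Let $X=\mathbb R^2$ and $J:=(0,1)\times\{0\}$. Let $f_1$ and $f_2$ be the indicator functions of the convex sets
$$J\cup\{(t_1,t_2):t_2>0\}\qquad\text{and}\qquad J\cup\{(t_1,t_2):t_2<0\}.$$
Then $\psi=\delta_J$ and $\varphi=\delta_{\mathbb R\times\{0\}}$. Take the associate pair $D=\mathbb R\times\{0\}=\operatorname{dom}\varphi$, $F=\psi$.

The tangents to $F$ are the functions $(t_1,t_2)\mapsto ct_2$ with $c\in\mathbb R$, and they equal $\varphi$ on $D$. By Theorem 3.1(i), formula (3.2) holds at every point of $D$. But at $(2,0)\in D$ we have $\operatorname{cl}F=+\infty$ and $\varphi=0$, so (3.3) fails.

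*Example 3.2.* Let $X$ be any infinite-dimensional Banach space, and let $\lambda$ be a discontinuous linear functional on $X$. Every level set of $\lambda$ is dense. Put
$$f_1:=\max\{\lambda,0\},\qquad f_2:=\delta_{\{\lambda>1\}},$$
so that $\psi=\lambda+\delta_{\{\lambda>1\}}$. By density, $\operatorname{cl}f_1=\operatorname{cl}f_2=\varphi\equiv0$ and $\operatorname{cl}\psi\equiv1$. Take $(D,F)=(\operatorname{dom}\psi,\psi)$.

Since $F>1=\operatorname{cl}F$ everywhere, $F$ has no tangents. So (3.2) holds at every point of $D$, with both sides empty, whereas (3.3) fails at every point of $D$. This also refutes the equivalence of conditions (1.2) and (1.4) of [9] in Banach spaces, announced in the introduction of that paper.

## 4. Conclusions

For every associate pair, the subdifferential formula on $D$ asks that the *tangents* to $F$ lie below $\varphi$ on $D$. The closure condition asks the same of *all minorants* of $F$. The second requirement always implies the first. The converse needs enough tangents, which either hypothesis of Theorem 3.1(iii) supplies. Apart from the necessity assertion, every claim of [9, Theorem 3.1] holds as stated and follows from Lemma 2.1 and the two-case estimate in Proposition 2.3.
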